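# Minimax kernel estimation of a smooth distribution function on the unit cube in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax uniform error, up to constants free of the sample size $n$ and the dimension $d$, for estimating a cumulative distribution function (cdf) on $[0,1]^d$ from independent data. The partial derivatives of the density up to order $p$ are assumed to be bounded by a fixed multiple of the density. With $N=n^{1/(2p+1)}$, the error is of order $(d/n)^{1/2}$ for $d\le N$, and of order $\min[1,\{n^{-1}\log(ed/N)\}^{p/(2p+1)}]$ for $d>N$. A boundary corrected kernel estimator attains the lower bound. It is uniformly consistent whenever $\log d=o(n)$, whereas the empirical cdf requires $d=o(n)$ at every distribution of the class. We also obtain the minimax rate for the probabilities of all Borel product sets. The upper bounds extend to geometrically strong mixing data when $\log(ed)\le n/(\log n)^7$. For densities on $\mathbb R^d$ with the same derivative bounds, no estimator improves on the empirical cdf in minimax rate.

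**Keywords:** bandwidth; boundary kernel; high dimension; Kolmogorov distance; minimax lower bound; product set; rate of convergence; strongly mixing

**Short Running Title.** Distribution Estimation in Growing Dimension

## 1. Introduction

Let $X_i=(X_{i1},\dots,X_{id})^T$, $1\le i\le n$, be observations from a strictly stationary sequence with marginal law $P$, cdf $F$ and density $f$. Write $P_n$ and $F_n$ for the empirical measure and the empirical cdf. Following Yamato (1973), Liu and Yang (2006) studied the integrated kernel estimator, which for a symmetric kernel $K$ is

$$F_n^K(x)=n^{-1}\sum_{i=1}^n\prod_{j=1}^d\bar K\Big(\frac{x_j-X_{ij}}{h_j}\Big),\qquad \bar K(u)=\int_{-\infty}^uK. \tag{1.1}$$

Under geometric mixing they obtained the same pointwise limit law as for $F_n$, and the almost sure uniform rate $n^{-1/2}\log n$. Their dimension is arbitrary but fixed, so its effect is hidden in the constants. We ask how the uniform error must depend on $d$, and whether smoothing can change that dependence.

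In fixed dimension there is little to gain, since $F_n$ is asymptotically minimax (Kiefer and Wolfowitz, 1959). The univariate improvements of Reiss (1981), Falk (1983) and Golubev and Levit (1996) are of second order. Chacón, Monfort and Tenreiro (2014) gain a constant factor in integrated risk for a special class of distributions.

In growing dimension, the expected uniform error of $F_n$ for independent data is $O\{(d/n)^{1/2}\}$. For the uniform law and $d\le n$ this order is exact, see Heinrich, Novak, Wasilkowski and Woźniakowski (2001) and Doerr (2014). (A bound for $F_n$ that is logarithmic in $d$ is sometimes quoted from Naaman (2021), but it is incompatible with Doerr's theorem.) Related work treats density estimation in growing dimension (McDonald, 2017), margins of fixed order of a high dimensional empirical copula (Bücher and Pakzad, 2024), and combinatorial conditions for uniform estimation in product spaces (Holzman, Moran and Shlimovich, 2026). For the whole cdf, $(d/n)^{1/2}$ is the best earlier bound known to us on the smoothness class considered here.

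We show that on the unit cube, smoothing reduces the dependence on $d$ from a power to a logarithm, and we prove a lower bound of the same order for every estimator. Two changes are made to (1.1), for reasons given in Section 3.3.

The first is a boundary correction. Let $K$ be a probability density on $[-1,1]$ and $K_h=h^{-1}K(\cdot/h)$. For $0<h\le1/4$ and $u,y\in[0,1]$, put

$$\kappa_h(u,y)=(1-2h)K_h\{y-h-(1-2h)u\}+\rho_h(y),\qquad \rho_h(y)=1-\int_h^{1-h}K_h(y-a)\,da. \tag{1.2}$$

Thus the kernel mass that falls in $[h,1-h]$ is stretched over $[0,1]$, and the rest is spread uniformly. The function $\kappa_h$ is nonnegative and integrates to one in each argument. It defines the random probability measure

$$\hat P_h(A)=n^{-1}\sum_{i=1}^n\int_A\prod_{j=1}^d\kappa_h(u_j,X_{ij})\,du,\qquad A\subset[0,1]^d.$$

The second change is to reduce bias by combining whole estimators, as in the jackknife of Schucany and Sommers (1977). For an integer $p\ge1$ and $0<h\le1/(4p)$, set

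$$\tilde P_h=\sum_{q=1}^p(-1)^{q-1}\binom pq\hat P_{qh},\qquad \tilde F_h(x)=\tilde P_h\Big(\prod_{j=1}^d[0,x_j]\Big). \tag{1.3}$$

For $p=1$ this is a proper cdf. In general $\tilde P_h$ is a signed measure whose total variation is at most $2^p-1$, whatever the dimension.

Section 2 states the lower bound and the matching upper bound, followed by results for the empirical cdf and for unbounded support. Section 3 gives examples. The proofs are collected in the Appendix.

## 2. Asymptotic results

Fix an integer $p\ge1$ and numbers $L,\lambda_0>0$. Throughout, $n\ge3$ and $d\ge1$. The letters $c,C$ stand for positive constants that may depend on $p,L,\lambda_0$ and $K$, but never on $n$, $d$ or $f$. We use the following assumptions.

**(A1)** The density $f$ belongs to the class $\mathcal F_d$ of positive densities in $C^p([0,1]^d)$ such that

$$|\partial^\nu f(x)|\le Lf(x)\quad\text{for all }x\text{ and all multi-indices }\nu\text{ with }1\le|\nu|\le p. \tag{2.1}$$

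**(A2)** The sequence $\{X_i\}$ is strictly stationary, and for every $k\ge1$

$$\alpha(k)=\sup_{E\in\sigma(X_i,\,i\le0),\ E'\in\sigma(X_i,\,i\ge k)}|\Pr(E\cap E')-\Pr(E)\Pr(E')|\le e^{-\lambda_0k}.$$

**(A3)** Either the $X_i$ are independent, or $\log(ed)\le n/(\log n)^7$.

**(A4)** The kernel $K$ is a Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

For $p=1$, Assumption (A1) says that each partial derivative of $\log f$ is bounded by $L$. No independence or sparsity is imposed on the coordinates. Since $\alpha(k)\le1/4$, a constant in front of the exponential in (A2) can be absorbed into $\lambda_0$, so (A2) is the mixing condition of Liu and Yang (2006).

Let $\mathcal S$ be the class of product sets $A_1\times\cdots\times A_d$ with Borel factors $A_j\subset[0,1]$. Let $\mathcal R\subset\mathcal S$ be the boxes, whose factors are intervals. Write $\|\mu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\mu(A)|$. With $N=n^{1/(2p+1)}$, define

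$$r_{n,d}=\begin{cases}(d/n)^{1/2},&d\le N,\\[2pt] \min\big[1,\{n^{-1}\log(ed/N)\}^{p/(2p+1)}\big],&d>N,\end{cases}$$

$$r^*_{n,d}=\min\big[1,\{n^{-1}\log(ed)\}^{p/(2p+1)}\big].$$

Note that $n^{-1/2}\le r_{n,d}\le r^*_{n,d}$.

**Theorem 1** *For i.i.d. observations, with the infima taken over all estimators,*

$$\inf_{\check F}\sup_{f\in\mathcal F_d}E\|\check F-F\|_\infty\ge c\,r_{n,d},\qquad \inf_{\check P}\sup_{f\in\mathcal F_d}E\|\check P-P\|_{\mathcal S}\ge c\,r^*_{n,d}.$$

**Theorem 2** *Assume (A1)–(A4). Let $(\mathcal A,r)$ be either $(\mathcal R,r_{n,d})$ or $(\mathcal S,r^*_{n,d})$, and take $h=r^{1/p}/(4p)$. Then for all $z\ge1$*

$$\Pr\{\|\tilde P_h-P\|_{\mathcal A}>Czr\}\le\exp(-znr^2),$$

*and $E\|\tilde P_h-P\|_{\mathcal A}\le Cr$. In particular, the first choice gives $E\|\tilde F_h-F\|_\infty\le Cr_{n,d}$.*

The two theorems determine the minimax rates, logarithms included. For independent data, consistent estimation of $F$ in sup norm, uniformly over $\mathcal F_d$, is possible if and only if $\log d=o(n)$. The bandwidth does not involve $L$ or $\lambda_0$. If $d=d_n\ge\log n$, Theorem 2 with $z=2$ and the Borel–Cantelli lemma also give $\|\tilde F_h-F\|_\infty=O(r_{n,d})$ a.s.

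For $d=1$, the norm $\|\cdot\|_{\mathcal S}$ is the total variation distance. Thus all product sets in $d$ dimensions can be estimated at the univariate density estimation rate, with $n$ replaced by $n/\log(ed)$.

Since i.i.d. sequences satisfy (A2), both rates are also minimax over geometrically mixing sequences when $\log(ed)\le n/(\log n)^7$. We do not determine the rate for mixing data beyond that range.

The next theorem shows that the gain over $F_n$ occurs at every member of the class.

**Theorem 3** *For i.i.d. observations and every $f\in\mathcal F_d$,*

$$c\min\{1,(d/n)^{1/2}\}\le E\|F_n-F\|_\infty\le C\min\{1,(d/n)^{1/2}\}.$$

Hence, for independent data, the ratio of the risk of $\tilde F_h$ to that of $F_n$ tends to zero uniformly over $\mathcal F_d$ when $d/N\to\infty$ and $\log d=o(n)$. For instance, let $p=1$ and $d=n$. The risk of $F_n$ then stays away from zero, while that of $\tilde F_h$ is $O\{(n^{-1}\log n)^{1/3}\}$. When $d=O(N)$, on the other hand, $F_n$ already has the minimax rate.

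The last theorem shows that the cube cannot be replaced by the whole space.

**Theorem 4** *Let $\mathcal G_d$ be the class of positive densities in $C^p(\mathbb R^d)$ that satisfy (2.1). For i.i.d. observations,*

$$c\min\{1,(d/n)^{1/2}\}\le\inf_{\check F}\sup_{f\in\mathcal G_d}E\|\check F-F\|_\infty\le C\min\{1,(d/n)^{1/2}\}.$$

The idea behind Theorem 2 is as follows. Under (A1), $F(x)$ is small unless $\sum_j(1-x_j)$ is of moderate size. The corresponding box may still restrict all $d$ coordinates, each by a little, and this is what makes $F_n$ inaccurate. The smoothed indicator of that box, however, is an average of indicators of sets that restrict only about $1/h$ coordinates. For independent data this leads to

$$E\|\tilde F_h-F\|_\infty\le C\Big[h^p+\{n^{-1}m\log(ed/m)\}^{1/2}\Big],\qquad m=\min(d,1/h),$$

see Lemmas A.6 and A.9.

Averaging over sparse objects is in the spirit of Maurey's empirical method (Pisier, 1981). Bracketing has been combined with the inequality in Lemma A.1 by Dedecker, Kroll, Merlevède and Wendler (2026). Our lower bounds use the standard reduction to testing (Tsybakov, 2009, Chapter 2), and Theorem 3 extends the greedy argument of Doerr (2014) to dependent coordinates.

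## 3. Examples

### 3.1 Latent factors and pairwise interactions

Let $\phi_1,\dots,\phi_d\in C^p[0,1]$ be positive densities with $|\phi_j^{(q)}|\le a^q\phi_j$ for $1\le q\le p$. Their product satisfies (2.1) with $L=\max(a,a^p)$. Condition (2.1) is preserved by mixtures. It therefore holds whenever the coordinates are conditionally independent with such densities given a latent variable, whose law and dimension are unrestricted.

Another example is $f(x)\propto\exp(x^TJx)$, where $J$ is symmetric and $\max_j\sum_l|J_{jl}|\le a$. All partial derivatives of $\log f$ are bounded by $2a$, so (2.1) holds with $L$ depending only on $a$ and $p$. The matrix $J$ may be dense, and $a$ need not be small.

### 3.2 Conditional survival curves

Liu and Yang (2006) estimate the survival function of one variable given that another lies in an interval. Theorem 2 allows restrictions on any number of variables. For a box $A$, put

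$$S_A(x)=\frac{P(A\cap\{y_d>x\})}{P(A)},$$

and let $\tilde S_A$ be the same ratio computed from $\tilde P_h$. Suppose that $P(A)\ge\delta$ and $\|\tilde P_h-P\|_{\mathcal R}\le\delta/2$. Then the estimated denominator is at least $\delta/2$, so

$$\sup_x|\tilde S_A(x)-S_A(x)|\le4\delta^{-1}\|\tilde P_h-P\|_{\mathcal R}.$$

Under (A1)–(A4), for fixed $\delta>0$ and $\log d=o(n)$, all these curves are therefore estimated simultaneously with error $O_P(r_{n,d})$.

### 3.3 Uncorrected product kernels

Consider (1.1) for i.i.d. data with $f\in\mathcal F_d$. Let all $h_j\le1/4$, and let $K$ be a symmetric kernel on $[-1,1]$ that integrates to one.

If $K\ge0$, Lemma A.3 gives $EF_n^K(1,\dots,1)\le\exp(-c\sum_jh_j)$, while $F(1,\dots,1)=1$. Consistency then requires $\sum_jh_j\to0$. This excludes the bandwidths much larger than $1/d$ that produce the gain, and is the reason for the correction (1.2).

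Suppose instead that $K$ has order at least four. Then $0=\int u^2K(u)\,du=4\int_0^1u\{1-\bar K(u)\}\,du$, so $\bar K(u_*)>1$ for some $u_*\in(0,1)$. Evaluate (1.1) at $x_j=X_{1j}+u_*h_j$. The term with index $i\ne1$ vanishes as soon as $X_{1j}\le1/4$ and $X_{ij}\ge3/4$ for one $j$. By Lemma A.3, with probability at least $1-n\exp(-e^{-2L}d/16)$ all these terms vanish, and then

$$\sup_{x\in\mathbb R^d}F_n^K(x)\ge n^{-1}\bar K(u_*)^d.$$

So the uniform error tends to infinity in probability when $d/\log n\to\infty$. This is why (1.3) combines products of nonnegative kernels, instead of multiplying kernels of higher order.

## Appendix

### A.1 Preliminaries

We write $\Lambda=e^L$ and $Z_n=P_n-P$. Complements of subsets of $[0,1]$ are taken in $[0,1]$. Set $b_n=1$ for independent observations and $b_n=(\log n)^2$ otherwise.

**Lemma A.1** (Merlevède, Peligrad and Rio, 2009, Theorem 2) *Let $\{Y_i\}$ be stationary and centred, with $|Y_i|\le2$ and strong mixing coefficients at most $e^{-\lambda_0k}$. Put $V=\sum_{k\in\mathbb Z}|\mathrm{cov}(Y_0,Y_k)|$. There is $c>0$, depending only on $\lambda_0$, such that for $n\ge2$ and $x>0$*

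$$\Pr\Big\{\Big|\sum_{i=1}^nY_i\Big|\ge x\Big\}\le2\exp\Big\{-\frac{cx^2}{nV+1+x(\log n)^2}\Big\}.$$

**Lemma A.2** (Vershynin, 2018, Theorem 8.3.23) *For i.i.d. observations and a class $\mathcal C$ of sets of VC dimension at most $k$, where $k\ge1$, one has $E\|Z_n\|_{\mathcal C}\le C(k/n)^{1/2}$ with an absolute constant $C$.*

We use this only for lower orthants in $k$ coordinates, intersected with one fixed Borel set. That class has VC dimension at most $k$.

**Lemma A.3** *Assume (A1). For $S\subset\{1,\dots,d\}$, let $f_{-S}$ be the marginal density of the coordinates outside $S$, equal to one if there are none. Then*

$$\Lambda^{-|S|}f_{-S}\le f\le\Lambda^{|S|}f_{-S}.$$

*The conditional density of one coordinate given any set of the others lies in $[\Lambda^{-1},\Lambda]$. For Borel functions $g_j:[0,1]\to[0,1]$,*

$$E\prod_{j=1}^d\{1-g_j(X_{1j})\}\le\exp\Big(-\Lambda^{-1}\sum_{j=1}^d\int_0^1g_j\Big).$$

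**Proof.** Changing one coordinate changes $\log f$ by at most $L$. Integrating over the coordinates in $S$ gives the first claim. The case $|S|=1$ bounds the conditional density given all other coordinates, and conditioning on fewer coordinates averages such densities. Finally, the conditional mean of $1-g_j(X_{1j})$ given the other coordinates is at most $1-\Lambda^{-1}\int g_j$. Apply this to one factor at a time. □

**Lemma A.4** *Under (A2), for Borel sets $B,B'$ and $u\ge1$,*

$$\Pr\Big[|Z_n(B)-Z_n(B')|>C\big\{P(B\triangle B')^{1/4}(u/n)^{1/2}+b_nu/n\big\}\Big]\le2e^{-u}.$$

**Proof.** Let $\pi=P(B\triangle B')$, and let $Y_i$ be $1_B(X_i)-1_{B'}(X_i)$ minus its mean. Then $\mathrm{var}(Y_0)\le\pi$, and for $k\ge1$

$$|\mathrm{cov}(Y_0,Y_k)|\le\min\{\pi,4\alpha(k)\}\le2\{\pi\alpha(k)\}^{1/2}.$$

Hence $V\le C\pi^{1/2}$, and Lemma A.1 applies. For independent observations use the classical Bernstein inequality. □

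### A.2 Proof of Theorem 1

Fix $\psi\in C^\infty(\mathbb R)$ supported in $(0,1)$, with $|\psi|\le1$, $\int\psi=0$ and $c_0=\int_{1/2}^1\psi>0$. Let $k\ge1$ be an integer and $0<\eta\le1/2$. A *site* is a pair $(j,l)$ of integers with $1\le j\le d$ and $1\le l\le4k$. For a set $\omega$ of sites, let $P_\omega$ be the law on $[0,1]^d$ with density

$$f_\omega(y)=\prod_{j=1}^d\Big\{1+\eta\sum_{l:(j,l)\in\omega}\psi(4ky_j-l+1)\Big\}.$$

**Lemma A.5** *Let $\Sigma$ be a set of $Q\ge k$ sites, and suppose that $6n\eta^2\le k\log(eQ/k)$. Every estimator $\check P$ based on $n$ i.i.d. observations satisfies*

$$\max_{\omega\subset\Sigma}E_\omega\|\check P-P_\omega\|_{\mathcal S}\ge c\eta.$$

*If all sites of $\Sigma$ have $l=4k$, the same holds with $\mathcal S$ replaced by the lower orthants.*

**Proof.** Let $q=\lfloor Q/k\rfloor$ and choose $k$ disjoint groups of $q$ sites in $\Sigma$. A set with at most one site from each group, and no other sites, is a word of length $k$ over $q+1$ letters. A Hamming ball of radius $k/8$ contains at most

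$$(q+1)^{k/8}\sum_{i\le k/8}\binom ki\le(q+1)^{k/8}2^{5k/8}\le(q+1)^{3k/4}$$

words. A maximal family $\Omega$ with mutual distances above $k/8$ therefore has at least $(q+1)^{k/4}$ members. Since $q+1\ge\max(2,Q/k)$,

$$|\Omega|\ge2,\qquad\log|\Omega|\ge(k/12)\log(eQ/k).$$

Take distinct $\omega,\omega'\in\Omega$, ordered so that $|\omega\setminus\omega'|\ge k/16$. Let $H_l$ be the interval $((l-1/2)/(4k),\,l/(4k)]$, and let

$$A=\{y:\ y_j\notin H_l\text{ for all }(j,l)\in\omega\setminus\omega'\}.$$

This is a product set, and it is a lower orthant if only $l=4k$ occurs. If $n_j$ counts the sites of $\omega\setminus\omega'$ in coordinate $j$, then

$$P_{\omega'}(A)=\prod_j\Big(1-\frac{n_j}{8k}\Big),\qquad P_\omega(A)=\prod_j\Big(1-\frac{n_j}{8k}-\frac{c_0\eta n_j}{4k}\Big).$$

Exchange the factors one at a time. Because $\sum_jn_j\le k$, the product of the other factors is always at least $1/2$. Hence

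$$P_{\omega'}(A)-P_\omega(A)\ge\frac{c_0\eta}{8k}\sum_jn_j\ge\frac{c_0\eta}{128}. \tag{A.1}$$

For $\omega\in\Omega$, the Kullback–Leibler divergence of $P_\omega$ from the uniform law is at most the sum of the coordinatewise $\chi^2$ divergences, hence at most $\eta^2/4$. If $\omega$ is uniform on $\Omega$, its mutual information with the sample is thus at most $n\eta^2/4\le\frac12\log|\Omega|$.

By Fano's inequality, the average error probability $\pi$ of any test satisfies $H(\pi)+\pi\log|\Omega|\ge\frac12\log|\Omega|$, where $H$ is the binary entropy in natural logarithms. As $|\Omega|\ge2$, this gives $H(\pi)/\log2+\pi\ge1/2$, and so $\pi\ge1/20$. Apply this to the test that selects the $P_\omega$ nearest to $\check P$. By (A.1), the loss of $\check P$ is at least $c_0\eta/256$ whenever that test errs. □

**Proof of Theorem 1.** Each factor $\phi$ of $f_\omega$ satisfies $\phi\ge1/2$ and $|\phi^{(q)}|\le C\eta k^p$ for $1\le q\le p$. So there is $c_1\in(0,1/2]$ such that $\eta\le c_1k^{-p}$ implies $|\phi^{(q)}|\le\min(1,L)\phi$, and therefore $f_\omega\in\mathcal F_d$.

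For each claimed rate $r$, it now suffices to find $k$ and a suitable $\Sigma$ with

$$k\le Q,\qquad r\le2^pk^{-p},\qquad nr^2\le2k\log(eQ/k). \tag{A.2}$$

Indeed, Lemma A.5 then applies with $\eta=2^{-p}c_1r\le r/4$.

For the cdf, let $r=r_{n,d}$ and $\Sigma=\{(j,4k):1\le j\le d\}$, so that $Q=d$. If $d\le N$, take $k=d$. Then $r\le d^{-p}$ and $nr^2=d$, so (A.2) holds.

If $d>N$, take $k=\lceil r^{-1/p}\rceil$. Since $1\le r^{-1/p}\le N$, we have $k\le d$ and $k\le2r^{-1/p}\le2N$. Moreover

$$nr^2\le r^{-1/p}\log(ed/N)\le k\log(2ed/k)\le2k\log(ed/k),$$

which gives (A.2).

For product sets, let $r=r^*_{n,d}$ and $k=\lceil r^{-1/p}\rceil$, and use all $Q=4kd$ sites. Then $k\le2r^{-1/p}$ and $nr^2\le k\log(ed)$, so (A.2) holds again. □

### A.3 Proof of Theorem 2

Assumptions (A1), (A2) and (A4) are in force in this section. For $A=\prod_jA_j\in\mathcal S$, let $t_j$ be the Lebesgue measure of $A_j^c$, and put

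$$T=T(A)=\sum_{j=1}^dt_j,\qquad g_j(y)=g_{j,h}(y)=\int_{A_j^c}\kappa_h(u,y)\,du.$$

Since $\kappa_h$ integrates to one in each argument, $0\le g_j\le1$ and $\int_0^1g_j=t_j$. With Lemma A.3, this gives

$$\hat P_h(A)=n^{-1}\sum_{i=1}^n\prod_{j=1}^d\{1-g_j(X_{ij})\},\qquad E\hat P_h(A)\le e^{-T/\Lambda}. \tag{A.3}$$

We first show that the bias does not grow with the dimension.

**Lemma A.6** *For $0<h\le1/(4p)$, one has $\|E\tilde P_h-P\|_{\mathcal S}\le Ch^p$.*

**Proof.** Fix $A\in\mathcal S$ and set $g_{j,0}=1_{A_j^c}$. For $0\le h\le1/4$, let $\mu_{j,h}$ be the positive measure on $[0,1]$ with density $1-g_{j,h}$. For $\varphi\in C^p[0,1]$ define

$$R_h\varphi(u)=(1-2h)\int_{-1}^1K(x)\varphi(u+h\xi)\,dx,\qquad\xi=1+x-2u.$$

Here $|\xi|\le2$ and $u+h\xi\in[0,1]$. By (1.2), $\int\kappa_h(u,y)\varphi(y)\,dy=R_h\varphi(u)+\int_0^1(\varphi-R_h\varphi)$. It follows that

$$\int\varphi\,d\mu_{j,h}=(1-t_j)\int_0^1\varphi+\int_0^1\{t_j-1_{A_j^c}(u)\}R_h\varphi(u)\,du, \tag{A.4}$$

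and this identity also holds at $h=0$. The function in braces has $L_1$ norm at most $2t_j$. For $1\le q\le p$,

$$\partial_h^qR_h\varphi(u)=\int_{-1}^1K(x)\big\{(1-2h)\xi^q\varphi^{(q)}(u+h\xi)-2q\xi^{q-1}\varphi^{(q-1)}(u+h\xi)\big\}\,dx.$$

So the $q$-th derivative of (A.4) in $h$ has the form $\int\varphi^{(q)}d\sigma+\int\varphi^{(q-1)}d\sigma'$. The signed measures $\sigma,\sigma'$ do not depend on $\varphi$ and have total variation at most $Ct_j$.

Now let

$$\Psi(h_1,\dots,h_d)=\int f\,d(\mu_{1,h_1}\otimes\cdots\otimes\mu_{d,h_d}).$$

By (A.4) and differentiation under the integral, $\Psi\in C^p([0,1/4]^d)$. Take $|\nu|=p$ and let $S$ be the support of $\nu$. Then $\partial^\nu\Psi$ is a sum of $2^{|S|}$ integrals of derivatives $\partial^{\nu'}f$ with $\nu'\le\nu$. In each of them, a coordinate $j\in S$ carries a signed measure of total variation at most $Ct_j$, and a coordinate $j\notin S$ carries $\mu_{j,h_j}$.

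By (A1) and Lemma A.3, $|\partial^{\nu'}f|\le Cf_{-S}$. The last part of that lemma then gives

$$|\partial^\nu\Psi|\le C\Big(\prod_{j\in S}t_j\Big)\exp\Big(-\Lambda^{-1}\sum_{j\notin S}t_j\Big)\le Ce^{-T/\Lambda}\prod_{j\in S}t_j.$$

Put $\beta(h)=\Psi(h,\dots,h)$, so that $\beta(0)=P(A)$ and $\beta(h)=E\hat P_h(A)$ for $h>0$. In the sum $\beta^{(p)}=\sum_{j_1,\dots,j_p}\partial_{j_1}\cdots\partial_{j_p}\Psi$, each support $S$ occurs at most $p^p$ times. Therefore

$$|\beta^{(p)}|\le Ce^{-T/\Lambda}\sum_{1\le|S|\le p}\prod_{j\in S}t_j\le C(1+T)^pe^{-T/\Lambda}\le C.$$

Finally, $P(A)-E\tilde P_h(A)=\sum_{q=0}^p(-1)^q\binom pq\beta(qh)$. This is a difference of order $p$, so its absolute value is at most $h^p\sup|\beta^{(p)}|$. □

For the stochastic term, fix $0<h\le1/4$. We treat both classes at once, with the following parameters.

| Class $\mathcal A$ | $m$ | $D$ | Weight $w(y)$ |
|---|---|---|---|
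| $\mathcal R$ | $\min(d,1/h)$ | $d/m$ | $1+m\min(y,1-y)$ |
| $\mathcal S$ | $1/h$ | $d$ | $1$ |

In both cases put $v=m\log(eD)$. The numbers $m$, $D$ and $v$ are all at least one. Define the *cost* of a product set $B=\prod_jB_j$ by

$$W(B)=\sum_{j=1}^d\ \sum_{y\in\partial(B_j^c)}w(y)\in[0,\infty],$$

where boundaries are taken in $\mathbb R$. A factor $B_j=[0,1]$ costs nothing.

**Lemma A.7** *For every nonempty $A\in\mathcal A$ there is a random product set $B$, depending only on auxiliary variables $U$, such that*

$$\hat P_h(A)=E_UP_n(B),\qquad E\hat P_h(A)=E_UP(B),\qquad E_UW(B)\le Cm\{1+T(A)\}.$$

**Proof.** Let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$, and put $B_j=\{y\in[0,1]:g_j(y)\le U_j\}$. Then $E_U1_B(y)=\prod_j\{1-g_j(y_j)\}$ for every $y$. With (A.3), this proves the two identities.

The function $g_j$ is Lipschitz. A boundary point $y$ of $B_j^c$ either satisfies $g_j(y)=U_j$, or belongs to $\{0,1\}$ and satisfies $g_j(y)>U_j$. We use the area formula for a Lipschitz function $g$ on $[0,1]$ (Evans and Gariepy, 1992, Section 3.3):

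$$\int_{\mathbb R}\sum_{y:\,g(y)=a}w(y)\,da=\int_0^1w|g'|.$$

Since $w(0)=w(1)=1$, it yields

$$E_UW(B)\le\sum_{j=1}^d\Big\{g_j(0)+g_j(1)+\int_0^1w|g_j'|\Big\}. \tag{A.5}$$

Both the maximum and the total variation of $\kappa_h(u,\cdot)$ are at most $C/h$. Hence $\sup g_j+\int|g_j'|\le Ct_j/h$. This proves the lemma for $\mathcal A=\mathcal S$.

Now let $A_j$ be an interval with endpoints $a\le b$, so that $a\le t_j$ and $1-b\le t_j$. Then

$$1-g_j(y)=\int_{h+(1-2h)a}^{h+(1-2h)b}K_h(y-x)\,dx+(b-a)\rho_h(y).$$

Differentiation shows that $\int|g_j'|\le4$, and that $g_j'(y)=0$ unless $\min(y,1-y)\le t_j+2h$. As $mh\le1$, the $j$-th term of (A.5) is at most

$$C\min(1,t_j/h)(3+mt_j)\le C\{\min(1,t_j/h)+mt_j\}.$$

The sum over $j$ is at most $C\{\min(d,T/h)+mT\}\le Cm(1+T)$. □

**Lemma A.8** *Let $\ell\ge1$ and $s\ge0$ be integers. There is a family of at most $\exp\{C\ell(s+1)v\}$ pairs $(B^-,B^+)$, each with $P(B^+\setminus B^-)\le2^{-s}$, such that every product set $B$ with $W(B)\le\ell m$ satisfies $B^-\subset B\subset B^+$ for one of the pairs.*

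**Proof.** Partition $[0,1]$ into $M=\lceil\Lambda\ell m2^s\rceil$ intervals of equal length, called cells. Given $B$, mark the pair $(j,I)$ if the cell $I$ meets $\partial(B_j^c)$. At most $\ell m$ pairs are marked.

In each coordinate, a run of consecutive unmarked cells lies wholly in $B_j$ or wholly in $B_j^c$. Let $B_j^-$ be the union of the unmarked cells contained in $B_j$, and obtain $B_j^+$ by adding the marked cells. The products $B^\pm=\prod_jB_j^\pm$ enclose $B$. By Lemma A.3,

$$P(B^+\setminus B^-)\le\Lambda\ell m/M\le2^{-s}.$$

It remains to count these pairs. A coordinate without marks has $B_j=[0,1]$, and a coordinate with $q\ge1$ marks has at most $q+1\le2q$ maximal unmarked runs. So a given set of marks leaves at most $4^{\ell m}$ choices of $(B^-,B^+)$.

Give $(j,I)$ the weight $w_I=\inf_Iw$. The marked pairs have total weight at most $\ell m$. For $0<\theta\le1/e$, the number of sets of pairs with this property is at most

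$$\theta^{-\ell m}\prod_{j,I}(1+\theta^{w_I})\le\theta^{-\ell m}\exp\Big(d\sum_I\theta^{w_I}\Big).$$

For $\mathcal A=\mathcal S$ we have $d\sum_I\theta^{w_I}=\theta DM$. For $\mathcal A=\mathcal R$,

$$d\sum_I\theta^{w_I}\le2d\theta\sum_{i\ge0}e^{-mi/M}\le2d\theta(1+M/m)\le4\theta DM.$$

Choose $\theta=(eD2^s)^{-1}$, so that $\theta DM\le C\ell m$. The logarithm of the total count is then at most $\ell m\log(eD2^s)+C\ell m\le C\ell(s+1)v$. □

**Lemma A.9** *Let $0<\varepsilon\le1$ satisfy $n\varepsilon^2\ge v$, and put $\lambda=\log(e/\varepsilon)$. For every $z\ge1$,*

$$\Pr\big\{\|\hat P_h-E\hat P_h\|_{\mathcal A}>Cz(\varepsilon+b_n\varepsilon^2\lambda^3)\big\}\le\exp(-zn\varepsilon^2).$$

**Proof.** Let $\mathcal N_{\ell,s}$ consist of the empty set and all sets $B^\pm$ from Lemma A.8 at the levels $0,\dots,s$. Then $\log|\mathcal N_{\ell,s}|\le C\ell(s+1)n\varepsilon^2$.

Apply Lemma A.4 with $u=C_1z\ell(s+1)n\varepsilon^2$ to every pair in $\mathcal N_{\ell,s}$, for all $\ell\ge1$ and $s\ge0$. If $C_1$ is large, the exceptional probabilities add up to at most $\exp(-zn\varepsilon^2)$. From now on we work outside the exceptional event, so that for all $\ell,s$ and all $B,B'\in\mathcal N_{\ell,s}$

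$$|Z_n(B)-Z_n(B')|\le Cz\big[\varepsilon\{\ell(s+1)\}^{1/2}P(B\triangle B')^{1/4}+b_n\varepsilon^2\ell(s+1)\big]. \tag{A.6}$$

Let $B$ be any product set with $W(B)\le\ell m$, and let $B_s^\pm$ be its enclosing pair at level $s$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$, and let $s_0$ be the largest $s\in\{0,\dots,J\}$ with $P(B)\le2^{-s}$. Then $J+1\le C\lambda$ and $2^{-s_0}\le2P(B)+\varepsilon$.

Along the chain $\emptyset,B^+_{s_0},\dots,B^+_J$, the link ending at level $s$ has a symmetric difference of probability at most $3\cdot2^{-s}$. The same is true for the sets $B_s^-$. Also

$$Z_n(B_J^-)-\varepsilon\le Z_n(B)\le Z_n(B_J^+)+\varepsilon.$$

Sum (A.6) along the two chains, using $\sum_{s\ge s_0}(s+1)^{1/2}2^{-s/4}\le C2^{-s_0/8}$. The result is

$$|Z_n(B)|\le\varepsilon+Cz\big[\varepsilon\ell^{1/2}\{P(B)+\varepsilon\}^{1/8}+b_n\varepsilon^2\lambda^2\ell\big]. \tag{A.7}$$

Take a nonempty $A\in\mathcal A$ with $T=T(A)\le\Lambda\lambda+1$. Let $B$ be the random set of Lemma A.7, and let $\ell=\lfloor W(B)/m\rfloor+1$. Then $E_U\ell\le C(1+T)\le C\lambda$. By (A.3), $E_UP(B)\le e^{-T/\Lambda}$, and the bound on $T$ gives $\varepsilon\le e^2e^{-T/\Lambda}$. The Cauchy–Schwarz and Jensen inequalities now yield

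$$E_U\big[\ell^{1/2}\{P(B)+\varepsilon\}^{1/8}\big]\le(E_U\ell)^{1/2}\{E_UP(B)+\varepsilon\}^{1/8}\le C(1+T)^{1/2}e^{-T/(8\Lambda)}\le C.$$

Averaging (A.7) over $U$, we obtain

$$|\hat P_h(A)-E\hat P_h(A)|\le E_U|Z_n(B)|\le Cz(\varepsilon+b_n\varepsilon^2\lambda^3).$$

If $T(A)>\Lambda\lambda+1$, replace the factors of $A$ by $[0,1]$ one at a time. Each step lowers $T$ by at most one, so we reach a set $A'\supset A$ in $\mathcal A$ with $\Lambda\lambda\le T(A')\le\Lambda\lambda+1$. By (A.3), $E\hat P_h(A')\le\varepsilon$. Since $\hat P_h$ is a positive measure,

$$|\hat P_h(A)-E\hat P_h(A)|\le|\hat P_h(A')-E\hat P_h(A')|+\varepsilon,$$

and the previous bound applies to $A'$. □

**Proof of Theorem 2.** Put $\varepsilon=(8p)^{1/2}r$. If $\varepsilon>1$, the claims follow from $\|\tilde P_h-P\|_{\mathcal A}\le2^p$. So assume $\varepsilon\le1$, and let $m_0=r^{-1/p}$. For $1\le q\le p$, the reciprocal of the bandwidth $qh$ lies in $[4m_0,4pm_0]$. We check that the corresponding $v$ is at most $n\varepsilon^2$.

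If $\mathcal A=\mathcal S$, then $nr^2=m_0\log(ed)$, so $v\le4pnr^2$. If $\mathcal A=\mathcal R$ and $d\le N$, then $v=m\log(ed/m)\le d=nr^2$.

If $\mathcal A=\mathcal R$ and $d>N$, put $\gamma=\log(ed/N)\ge1$. Then $m_0=N\gamma^{-1/(2p+1)}<d$ and $nr^2=m_0\gamma$. Hence $m_0\le m\le4pm_0$, and

$$v\le4pm_0\log(ed/m_0)\le4pm_0(\gamma+\log\gamma)\le8pnr^2.$$

Next, $b_n\varepsilon\log^3(e/\varepsilon)\le Cb_n\varepsilon^{6/7}\le C$. The last step is immediate when $b_n=1$. Otherwise it follows from (A3), which gives $r\le r^*_{n,d}\le(\log n)^{-7/3}$.

Apply Lemma A.9 to each of the $p$ terms in (1.3), and add the bias bound of Lemma A.6. This gives $\|\tilde P_h-P\|_{\mathcal A}\le Czr$, except on an event of probability at most

$$p\exp(-8pznr^2)\le\exp(-znr^2).$$

Here we used $nr^2\ge1$. Integration over $z$ gives the bound on the expectation. □

### A.4 Proof of Theorem 3

The upper bound is Lemma A.2. For the lower bound, let $0<\theta\le1/(4\Lambda)$ be a constant to be chosen. Since $F$ is continuous and $nF_n$ is integer valued, $\|F_n-F\|_\infty\ge1/(2n)$. We may therefore assume $n\ge4\Lambda/\theta$. Put

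$$k=\min\{d,\lfloor n\theta/(4\Lambda)\rfloor\},\qquad S_j=\{y:y_j>1-\theta/k\},\quad1\le j\le k.$$

Start from $O_0=[0,1]^d$. Set $O_j=O_{j-1}\setminus S_j$ if $Z_n(O_{j-1}\cap S_j)<0$, and $O_j=O_{j-1}$ otherwise. Each $O_j$ is a lower orthant. Writing $x_-=\max(-x,0)$, we have

$$\|F_n-F\|_\infty\ge Z_n(O_k)=\sum_{j=1}^k\{Z_n(O_{j-1}\cap S_j)\}_-. \tag{A.8}$$

Let $\pi_j(y)$ be the conditional $P$-probability of $S_j$ given $y_1,\dots,y_{j-1}$. By Lemma A.3, $\theta/(\Lambda k)\le\pi_j\le\Lambda\theta/k\le1/4$. Decompose

$$Z_n(O_{j-1}\cap S_j)=n^{-1}Y_j+\int_{O_{j-1}}\pi_j\,dZ_n,\qquad Y_j=\sum_{i=1}^n1_{O_{j-1}}(X_i)\{1_{S_j}(X_i)-\pi_j(X_i)\}.$$

The integral equals $\int_0^{\Lambda\theta/k}Z_n(O_{j-1}\cap\{\pi_j>a\})\,da$. By Lemma A.2, its expected absolute value is at most $C\Lambda\theta(nk)^{-1/2}$, with $C$ absolute.

Now condition on the first $j-1$ coordinates of all the observations. This fixes $O_{j-1}$ and determines which $X_i$ belong to it. Conditionally, $Y_j$ is a sum of independent centred variables bounded by one, and its variance satisfies $\sigma^2\ge nP_n(O_{j-1})\theta/(2\Lambda k)$.

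Since $E\{1-P_n(O_{j-1})\}\le\sum_lP(S_l)\le1/4$, the event $P_n(O_{j-1})\ge1/2$ has probability at least $1/2$. On that event $\sigma^2\ge n\theta/(4\Lambda k)\ge1$, so the conditional fourth moment of $Y_j$ is at most $3\sigma^4+\sigma^2\le4\sigma^4$. By Hölder's inequality, the conditional mean of $|Y_j|$ is at least $\sigma/2$, and so that of $(Y_j)_-$ is at least $\sigma/4$. Thus

$$n^{-1}E(Y_j)_-\ge\frac1{16}(\theta/\Lambda)^{1/2}(nk)^{-1/2}.$$

Substitution in (A.8) gives

$$E\|F_n-F\|_\infty\ge\Big\{\frac1{16}(\theta/\Lambda)^{1/2}-C\Lambda\theta\Big\}(k/n)^{1/2}.$$

Choose $\theta$ so small that the factor in braces is positive. As $k\ge c\min(d,n)$, the theorem follows. □

### A.5 Proof of Theorem 4

The upper bound is attained by $F_n$, by Lemma A.2. For the lower bound, apply Lemma A.5 with

$$k=Q=d,\qquad\Sigma=\{(j,4d):1\le j\le d\},\qquad\eta=\tfrac13\min\{1,(d/n)^{1/2}\}.$$

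It gives a risk of at least $c\eta$ for estimating the cdf over the laws $P_\omega$, $\omega\subset\Sigma$.

Let $G(y)=1/(1+e^{-y})$, and transform every coordinate by $\tau G^{-1}$, where $\tau\ge1$. This increasing bijection changes neither the information in the sample nor the uniform distance between cdfs. So it is enough to show that the transformed densities lie in $\mathcal G_d$.

For $\tau=1$, each of their factors $\phi$ is either $G'$ or $G'\{1+\eta\psi(1-\zeta)\}$, where $\zeta=4d(1-G)$. Because $G'=G(1-G)$, every derivative of $G'$ is $G'$ times a polynomial in $G$, and every derivative of $\zeta$ is $\zeta$ times a polynomial in $G$. These polynomials do not depend on $d$. On the support of $\psi(1-\zeta)$ we have $0<\zeta<1$, so the derivatives of $\psi(1-\zeta)$ up to order $p$ are bounded uniformly in $d$.

It follows that $|\phi^{(q)}|\le C\phi$ for $1\le q\le p$. Rescaling by $\tau$ replaces $C$ by $C\tau^{-q}$, which is at most $\min(1,L)$ for a large constant $\tau$. The product densities then satisfy (2.1). □
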